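# A SHORT PROOF OF THE TASK RELATEDNESS-BASED GENERALIZATION BOUND FOR META LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ almost $\Pi$-related tasks with $m$ examples each, the main theorem of Guan & Lu (2022) bounds the generalization gap of meta learning at rate $\mathcal O(1/\sqrt{mn})$, using a covering number measured on the sample. The standard proofs of such sample-dependent bounds need concentration of a supremum or of a random entropy. We replace that step with an elementary observation: of two independent bad samples, one has a covering number at least as large as the other's. The resulting proof quotes only Hoeffding's inequality for sums, needs no condition on the sample size, and improves the constant. The theorem is false as printed, so we prove it with two corrections, each shown to be necessary by a finite example. The covering radius must enter the bound, and losses must be compared before they are averaged over tasks.

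## 1 INTRODUCTION

In the model of Baxter (2000), a meta learner observes $n$ tasks drawn from an environment $Q$, with $m$ examples from each. It then selects a hypothesis space $\mathcal H$ from a family $\mathbb H$ for use on future tasks. In general, the randomness of the tasks contributes an error of order $1/\sqrt n$, however large $m$ is.

Guan & Lu (2022) remove this error by assuming that the tasks differ by measure-preserving transformations. Their main result, Theorem 3, asserts that for each $\epsilon\in(0,1)$, with probability at least $1-\delta$,

$$|\hat{er}_{\mathbf z}(\mathcal H)-er_Q(\mathcal H)|\le B(d_{\bar{\mathbf z}}),\qquad B(d):=\sqrt{\frac{64}{mn}\ln\frac{4\,\mathcal N(\epsilon/4,\mathbb H^n_l,d)}{\delta}}.\tag{1}$$

The notation is recalled in Section 3. They obtain the probabilistic part by citing Theorem 18 of Baxter (2000).

**Statement (1) cannot be proved verbatim.** It charges nothing for the radius $\epsilon$, and its pseudo-metric $d_{\bar{\mathbf z}}$ lets differences on different tasks cancel. We prove it with right-hand side $\max\{\epsilon,B(D_{\bar{\mathbf z}})\}$, where $D_{\bar{\mathbf z}}$ is the ordinary empirical $L_1$ distance over all examples. We keep the hypotheses, the rate, the radius $\epsilon/4$, the sample-dependent covering number and the uniformity over $\mathbb H$.

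This paper makes three contributions.

**(1)** We give a self-contained proof of the corrected theorem from two applications of Hoeffding's inequality and a short squaring argument. It uses no bounded differences inequality, martingale, Rademacher complexity or relative deviation metric.

**(2)** We derive from it the corresponding bound for representation learning.

**(3)** We show that neither correction can be omitted.

## 2 RELATED WORK

**Meta Learning Theory.** Covering number bounds for meta learning originate with Baxter (2000). Ando & Zhang (2005) and Maurer (2006) treat all $mn$ examples together through Rademacher averages, and the former also measure distances example by example. Combined with empirical Rademacher bounds (Koltchinskii, 2001; Bartlett & Mendelson, 2002), this is the simplest earlier route that we know to the corrected theorem. We claim a simpler proof, and do not claim that an inequality of this form is new. Appendix C compares the arguments.

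**Uniform Convergence.** The ghost sample, the permutation argument and the submultiplicativity of complexity over the two halves of a sample are due to Vapnik & Chervonenkis (1971). Their use with $L_1$ covers follows Pollard (1984). Random thresholds invariant under swaps appear in Catoni (2004), who also allows non-identical distributions. Our Theorem 1(a) is an instance of this classical method.

Passing to the complexity of the training sample alone usually takes a further tool, such as McDiarmid's inequality or the concentration of VC entropy (Boucheron et al., 2000). The elementary proofs of Portier (2026) avoid such tools, but use worst-case shatter coefficients. Our squaring argument makes this passage directly. We know of no earlier use of it for this purpose.

**Task Relatedness.** Ben-David & Schuller (2003) observed that a class closed under the transformations relating two tasks has the same optimal loss on both. Guan & Lu (2022) extended this to transformations of $X\times Y$ defined up to null sets. We reprove it as Lemma 1.

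## 3 PRELIMINARY

All proofs are in Appendix B. For $v\in\mathbb R^M$, write

$$\langle v\rangle=\frac1M\sum_{k=1}^M v_k,\qquad \|v\|=\frac1M\sum_{k=1}^M|v_k|.$$

### 3.1 META LEARNING

Let $Z=X\times Y$ be a complete separable metric space and $l:Y\times Y\to[0,1]$ a loss. An environment $(\mathcal P,Q)$ consists of a set $\mathcal P$ of probability measures on $Z$, called tasks, and a distribution $Q$ on $\mathcal P$. Draw $P_1,\dots,P_n$ independently from $Q$. Given these tasks, the $(m,n)$-sample $\mathbf z=(z_{ij})$ has independent entries $z_{ij}\sim P_j$.

Each $\mathcal H\in\mathbb H$ is a nonempty set of maps $h:X\to Y$. Put $h_l(x,y)=l(h(x),y)$, $\mathcal H_l=\{h_l:h\in\mathcal H\}$ and $er_P(\mathcal H)=\inf_{g\in\mathcal H_l}\int g\,dP$. The expected and empirical losses of $\mathcal H$ are

$$er_Q(\mathcal H)=\int er_P(\mathcal H)\,dQ(P),\qquad \hat{er}_{\mathbf z}(\mathcal H)=\frac1n\sum_{j=1}^n\inf_{g\in\mathcal H_l}\frac1m\sum_{i=1}^m g(z_{ij}).$$

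Let $\mathbb H_l^n=\bigcup_{\mathcal H\in\mathbb H}(\mathcal H_l)^n$, whose elements we regard as tuples $f=(f_1,\dots,f_n)$. As in Guan & Lu (2022), all families are assumed permissible (Pollard, 1984). This is used only for measurability.

Stack $\mathbf z$ on top of a copy $\mathbf z'$ to form the $2m\times n$ matrix $\bar{\mathbf z}$. Their word "copy" can mean either $\mathbf z'=\mathbf z$ or an independent sample from the same tasks. We treat both readings.

**Definition 1** *For $f,g\in\mathbb H^n_l$, let*

$$d_{\bar{\mathbf z}}(f,g)=\frac1{2mn}\sum_{i=1}^{2m}\Big|\sum_{j=1}^n(f_j-g_j)(\bar z_{ij})\Big|,\qquad D_{\bar{\mathbf z}}(f,g)=\frac1{2mn}\sum_{i=1}^{2m}\sum_{j=1}^n\big|(f_j-g_j)(\bar z_{ij})\big|.$$

*The covering number $\mathcal N(r,T,d)$ is the least number of closed $d$-balls of radius $r$, centered in $T$, that cover $T$. For bounded $V\subseteq\mathbb R^M$, let $\kappa(r,V)$ be the least number of closed $\|\cdot\|$-balls of radius $r$, with arbitrary centers, that cover $V$.*

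### 3.2 ALMOST Π-RELATED TASKS

**Definition 2** *(Guan & Lu, 2022) Let $\Pi$ be a set of maps $Z\to Z$. A map $\pi$ carries $P$ to $P'$ if it restricts to a bijection from a set of full $P$-measure onto a set of full $P'$-measure, and this bijection preserves measurability and measure in both directions. Two tasks are almost $\Pi$-related if each is carried to the other by a member of $\Pi$. An environment is almost $\Pi$-related if all its tasks are almost $\Pi$-related to one common measure.*

The relation is read symmetrically, as in the proof of their Lemma 2, which uses both $\pi$ and $\pi^{-1}$. We also keep their standing **closure assumption**: $g\circ\pi\in\mathcal H_l$ whenever $\mathcal H\in\mathbb H$, $g\in\mathcal H_l$ and $\pi\in\Pi$.

**Lemma 1** *In an almost $\Pi$-related environment, $er_P(\mathcal H)=er_Q(\mathcal H)$ for all $P\in\mathcal P$ and $\mathcal H\in\mathbb H$.*

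## 4 THEORETICAL RESULTS

Section 4.1 states the main bound and Section 4.2 applies it to representation learning. Section 4.3 shows why (1) has to be corrected.

### 4.1 A COVERING NUMBER BOUND FOR RELATED TASKS

Let $w=(w_1,\dots,w_M)$ have independent coordinates, possibly with different laws, and let $w'$ be an independent copy. Let $\mathcal F$ be a nonempty permissible family of tuples $f=(f_1,\dots,f_M)$ of $[0,1]$-valued functions. Write $f(w)=(f_k(w_k))_{k\le M}$ and $\mu_f=\mathbb E\langle f(w)\rangle$. For fixed $r>0$, define

$$G(w)=\sup_{f\in\mathcal F}|\langle f(w)\rangle-\mu_f|,$$

$$N(w)=\kappa\big(r,\{f(w):f\in\mathcal F\}\big),\qquad K(w,w')=\kappa\big(2r,\{f(w)-f(w'):f\in\mathcal F\}\big).$$

**Theorem 1** *For every $\delta\in(0,1)$,*

$$\text{(a)}\quad\Pr\Big\{G(w)>2r+3\sqrt{\tfrac{1}{2M}\ln\tfrac{4K(w,w')}{\delta}}\Big\}\le\delta,$$

$$\text{(b)}\quad\Pr\Big\{G(w)>2r+3\sqrt{\tfrac{1}{M}\ln\tfrac{4N(w)}{\delta}}\Big\}\le\delta.$$

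With Lemma 1, this gives the corrected form of (1).

**Theorem 2** *Let $(\mathcal P,Q)$ be almost $\Pi$-related, and let $\mathbb H$ be permissible and satisfy the closure assumption. Let $m,n\ge1$, $\epsilon>0$ and $\delta\in(0,1)$. Under either reading of "copy", with probability at least $1-\delta$ over $\bar{\mathbf z}$, all $\mathcal H\in\mathbb H$ satisfy*

$$|\hat{er}_{\mathbf z}(\mathcal H)-er_Q(\mathcal H)|\le\frac\epsilon2+3\sqrt{\frac1{mn}\ln\frac{4\,\mathcal N(\epsilon/4,\mathbb H^n_l,D_{\bar{\mathbf z}})}{\delta}}.\tag{2}$$

*The same statement holds with $d_{\bar{\mathbf z}}$ in place of $D_{\bar{\mathbf z}}$ and $m$ in place of $mn$.*

The right side of (2) is

$$\tfrac12\epsilon+\tfrac38B(D_{\bar{\mathbf z}})\le\max\{\epsilon,\tfrac34B(D_{\bar{\mathbf z}})\}.$$

This proves the bound announced in Section 1, with $36$ in place of $64$. In particular, the gap is at most $B(D_{\bar{\mathbf z}})$ whenever $\epsilon\le B(D_{\bar{\mathbf z}})$. By Lemma 1, $er_Q(\mathcal H)$ may be replaced by the loss $er_{P_{n+1}}(\mathcal H)$ on a new task.

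### 4.2 A BOUND FOR REPRESENTATION LEARNING

Suppose $\mathbb H=\{\mathcal G\circ\phi:\phi\in\Phi\}$, where $\Phi$ consists of feature maps and $\mathcal G$ of prediction functions. Write $\bar z_{ij}=(x_{ij},y_{ij})$ and $g_l(v,y)=l(g(v),y)$, and put

$$\rho(\phi,\phi')=\frac1{2mn}\sum_{i,j}\sup_{g\in\mathcal G}\big|g_l(\phi(x_{ij}),y_{ij})-g_l(\phi'(x_{ij}),y_{ij})\big|.$$

Let $\Gamma(r)$ be the largest $r$-covering number of $\{g_l:g\in\mathcal G\}$ in the empirical $L_1$ distance of $2m$ feature-label pairs.

**Corollary 1** *In the setting of Theorem 2, for each $r>0$, with probability at least $1-\delta$, all $\mathcal H\in\mathbb H$ satisfy*

$$|\hat{er}_{\mathbf z}(\mathcal H)-er_Q(\mathcal H)|\le4r+3\sqrt{\frac{\ln(4/\delta)+\ln\mathcal N(r,\Phi,\rho)+n\ln\Gamma(r)}{mn}}.$$

This is the counterpart of Theorem 4 of Guan & Lu (2022), with the feature maps covered on the pooled sample rather than on one column. Their covering estimates for neural networks do not depend on the number of points. Substituting them gives the bound of their Theorem 5, with $3$ in place of $8$ and with the radius term $4r$ added.

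### 4.3 WHY ARE THE TWO CORRECTIONS NECESSARY?

**Proposition 1** *Fix $m\ge1$ and $\delta\in(0,1)$. Each of the following occurs with probability one, for all large $n$, in a finite instance with $\mathbb H=\{\mathcal H\}$ that satisfies the hypotheses of Theorem 2.*

*(i) For any given $\epsilon\in(0,1)$, the gap $|\hat{er}_{\mathbf z}(\mathcal H)-er_Q(\mathcal H)|$ exceeds both $B(d_{\bar{\mathbf z}})$ and $B(D_{\bar{\mathbf z}})$.*

*(ii) For any given $\epsilon\in(0,1/2)$, the gap exceeds $\max\{\epsilon,B(d_{\bar{\mathbf z}})\}$.*

Thus neither correction suffices alone. The estimates in the proof hold for every $\bar{\mathbf z}$ and tend to zero, so a worst-case covering number or a larger constant would not rescue (1).

## 5 CONCLUSIONS

Task relatedness makes the optimal loss of each hypothesis space constant across tasks. What remains is uniform convergence over $mn$ independent examples. Hoeffding's inequality and symmetry suffice for this, even when the covering number is measured on the training sample alone. They yield the main theorem of Guan & Lu (2022), with two necessary corrections and a smaller constant.

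## REFERENCES

R. K. Ando and T. Zhang. A framework for learning predictive structures from multiple tasks and unlabeled data. *JMLR*, 6:1817–1853, 2005.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482, 2002.

J. Baxter. A model of inductive bias learning. *JAIR*, 12:149–198, 2000.

S. Ben-David and R. Schuller. Exploiting task relatedness for multiple task learning. In *COLT*, 2003.

S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16:277–292, 2000.

O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

J. Guan and Z. Lu. Task relatedness-based generalization bounds for meta learning. In *ICLR*, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47:1902–1914, 2001.

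A. Maurer. Bounds for linear multi-task learning. *JMLR*, 7:117–139, 2006.

D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

# APPENDIX

## A MOTIVATION OF THE SQUARING ARGUMENT

A ghost sample leads to the complexity $N(w)N(w')$, and $N(w')$ may be much larger than $N(w)$. We do not try to show that the two are close. If one sample is bad with probability $p$, then both are bad with probability $p^2$. On that event, the one with the smaller covering number can serve as the ghost. This replaces $N/\delta$ by roughly its square, which costs only a factor $2$ after taking logarithms.

## B DETAILED PROOFS

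We quote one inequality (Hoeffding, 1963). If $\xi_1,\dots,\xi_M$ are independent and each takes values in an interval of length $L$, then for $\eta\in(0,1)$,

$$\Pr\Big\{|\langle\xi\rangle-\mathbb E\langle\xi\rangle|>L\sqrt{\tfrac1{2M}\ln\tfrac2\eta}\Big\}\le\eta.\tag{H}$$

Permissibility makes the suprema below measurable for the completed measures. It does the same for $N$ and $K$: by compactness, $\kappa(r,V)\le k$ holds exactly when the infimum of $\sup_{v\in V}\min_i\|v-c_i\|$ over rational centers $c_1,\dots,c_k$ is at most $r$.

### B.1 PROOF OF THE PROPERTY OF RELATED TASKS

***Proof of Lemma 1.*** If $\pi\in\Pi$ carries $P$ to $P'$, then $P'$ is the image of $P$ under $\pi$. By closure, every $g\in\mathcal H_l$ satisfies

$$\int g\,dP'=\int g\circ\pi\,dP\ge er_P(\mathcal H).$$

Hence $er_{P'}(\mathcal H)\ge er_P(\mathcal H)$, and symmetry gives equality for related tasks. So $P\mapsto er_P(\mathcal H)$ is constant on $\mathcal P$ and equals its $Q$-average. ∎

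### B.2 PROOF OF THE COVERING NUMBER BOUND

***Proof of Theorem 1(a).*** Put

$$V=\{f(w)-f(w'):f\in\mathcal F\},\qquad\Delta=\sup_{v\in V}|\langle v\rangle|,\qquad t(k)=\sqrt{\tfrac1{2M}\ln\tfrac{4k}\delta}.$$

Fix $w$ and $f$. By (H) applied to $f(w')$, the inequality $|\langle f(w)\rangle-\mu_f|\le\Delta+t(1)$ fails with probability at most $\delta/2$ over $w'$. Let its left side increase to $G(w)$ along a sequence in $\mathcal F$. The failure events increase as well, so taking the limit and integrating over $w$ gives

$$\Pr\{G(w)>\Delta+t(1)\}\le\delta/2.\tag{3}$$

Next, draw independent uniform signs $\sigma_k$, and swap $w_k$ with $w'_k$ whenever $\sigma_k=-1$. This preserves the law of $(w,w')$. It acts on $V$ by the isometry $v\mapsto\sigma v=(\sigma_kv_k)_k$, so it also preserves $K=K(w,w')$.

Given $(w,w')$, cover $V$ by $K$ balls of radius $2r$, and clip their centers $c$ to the cube $[-1,1]^M\supseteq V$. Then $|\langle\sigma v\rangle|\le2r+\max_c|\langle\sigma c\rangle|$ for all $v\in V$. By (H) with $L=2$, each center has $|\langle\sigma c\rangle|>2t(K)$ with probability at most $\delta/(2K)$ over $\sigma$. Therefore

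$$\Pr\{\Delta>2r+2t(K)\}=\Pr\Big\{\sup_{v\in V}|\langle\sigma v\rangle|>2r+2t(K)\Big\}\le\delta/2.\tag{4}$$

Since $t(1)\le t(K)$, (3) and (4) prove (a). ∎

***Proof of Theorem 1(b).*** Let $A$ be the event in (b), regarded as a set of samples. By independence and symmetry,

$$\Pr(A)^2=\Pr\{w\in A,\ w'\in A\}\le2\Pr\{w\in A,\ N(w')\le N(w)\}.$$

Taking differences of centers shows that $K\le N(w)N(w')$. On the last event we thus have $K\le N(w)^2$, and so

$$G(w)>2r+3\sqrt{\frac1{2M}\ln\frac{16N(w)^2}{\delta^2}}\ \ge\ 2r+3\sqrt{\frac1{2M}\ln\frac{4K}{\delta^2/4}}.$$

By (a), this has probability at most $\delta^2/4$. Hence $\Pr(A)^2\le\delta^2/2$. ∎

***Proof of Theorem 2.*** Condition on the tasks. Let $w$ list the $M=mn$ independent entries of $\mathbf z$, and let $f\in\mathbb H^n_l$ act on the entry $z_{ij}$ through $f_j$. The components of $f\in(\mathcal H_l)^n$ can be optimized separately. With Lemma 1, this gives

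$$\hat{er}_{\mathbf z}(\mathcal H)=\inf_{f\in(\mathcal H_l)^n}\langle f(w)\rangle,\qquad er_Q(\mathcal H)=\frac1n\sum_{j=1}^n er_{P_j}(\mathcal H)=\inf_{f\in(\mathcal H_l)^n}\mu_f.$$

These infima differ by at most $G(w)$, for every $\mathcal H$. Take $r=\epsilon/4$.

- If $\mathbf z'=\mathbf z$, then $\|f(w)-g(w)\|=D_{\bar{\mathbf z}}(f,g)$. Hence $N(w)\le\mathcal N(r,\mathbb H^n_l,D_{\bar{\mathbf z}})$, and Theorem 1(b) gives (2).
- If $\mathbf z'$ is an independent copy, let $w'$ list its entries. The vectors $f(w)-f(w')$ and $g(w)-g(w')$ are at distance at most $2D_{\bar{\mathbf z}}(f,g)$. Hence $K\le\mathcal N(r,\mathbb H^n_l,D_{\bar{\mathbf z}})$, and Theorem 1(a) gives (2).

Averaging over the tasks removes the conditioning.

For the last assertion, let $w$ list the $M=m$ rows instead, and let $f$ act on row $i$ by $\frac1n\sum_jf_j(z_{ij})$. The same argument applies, with $d_{\bar{\mathbf z}}$ in place of $D_{\bar{\mathbf z}}$. ∎

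### B.3 PROOF OF THE BOUND FOR REPRESENTATION LEARNING

***Proof of Corollary 1.*** We use the two-stage cover of Baxter (2000). Take a smallest $r$-cover of $(\Phi,\rho)$. For each center $\phi'$ and each column $j$, take an $r$-cover of $\{g_l:g\in\mathcal G\}$ on the points $(\phi'(x_{ij}),y_{ij})_{i\le2m}$, of size at most $\Gamma(r)$.

Given $(g_1\circ\phi,\dots,g_n\circ\phi)$, first replace $\phi$ by its center $\phi'$. Then replace every $g_j$ by its center in the cover for $(\phi',j)$. Each of the two stages moves the loss tuple by at most $r$ in $D_{\bar{\mathbf z}}$. Hence

$$\mathcal N(2r,\mathbb H^n_l,D_{\bar{\mathbf z}})\le\mathcal N(r,\Phi,\rho)\,\Gamma(r)^n.$$

Apply Theorem 2 with $\epsilon=8r$. ∎

### B.4 PROOF THAT THE CORRECTIONS ARE NECESSARY

***Proof of Proposition 1.*** Let $X=\{1,\dots,2m\}$, $Y=\{0,1\}$ and $l(y',y)=a\,\mathbf 1[y'\ne y]$, where $a\in(0,1]$. The environment has one task, under which $x$ is uniform and $y=0$, and $\Pi$ contains only the identity. Guan & Lu (2022) explicitly allow such one-task environments after their Corollary 1. Let $\mathcal H$ consist of the indicators of the $m$-element subsets of $X$.

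Every hypothesis has expected loss $a/2$. Each column of $\mathbf z$ misses at least $m$ points of $X$, so some hypothesis has zero loss on that column. The gap is therefore $a/2$ almost surely.

(i) Take $a=\epsilon/4$. All losses lie in $[0,\epsilon/4]$, so both covering numbers equal $1$. Thus $B(d_{\bar{\mathbf z}})=B(D_{\bar{\mathbf z}})=8\sqrt{\ln(4/\delta)/(mn)}$. This tends to $0$ as $n\to\infty$, while the gap stays at $\epsilon/8$.

(ii) Take $a=1$. The distance $d_{\bar{\mathbf z}}$ depends on a tuple only through its $2m$ row sums, each of which lies in $\{0,\dots,n\}$. Its covering number at any radius is therefore at most $(n+1)^{2m}$, and

$$B(d_{\bar{\mathbf z}})^2\le\frac{128\ln(n+1)}n+\frac{64\ln(4/\delta)}{mn}\longrightarrow0.$$

The gap stays at $1/2>\epsilon$. ∎

## C MORE DETAILED COMPARISONS WITH EARLIER PROOFS

### C.1 COMPARISON WITH GUAN & LU (2022)

Their argument works in the relative metric $d_\nu[x,y]=|x-y|/(x+y+\nu)$, requires $m\ge2/(\nu\epsilon^2)$, and cites Theorem 18 and Lemma 24 of Baxter (2000). Appendices B.1 and B.2 need none of these.

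The two defects of (1) have separate origins. The radius term is lost when a tail bound is solved for $\epsilon$ while $\epsilon$ still occurs inside the covering number.

The defect in the metric is already present in their Lemma 3, the form in which they quote Baxter's theorem. In example (ii), with $\nu=2$, $\epsilon=1/10$ and $m=100$, that lemma would bound the probability of an almost sure event by $4(n+1)^{200}e^{-n/4}$. The factor $mn$ comes from swapping individual entries, and such swaps preserve $D_{\bar{\mathbf z}}$ but not $d_{\bar{\mathbf z}}$. Swapping whole rows preserves $d_{\bar{\mathbf z}}$ and gives the factor $m$, as in the last assertion of Theorem 2.

### C.2 COMPARISON WITH THE RADEMACHER ARGUMENT

Both arguments use a ghost sample, random signs and a finite cover. They differ in the remaining steps.

| Step | Rademacher argument | This paper |
|---|---|---|
| Obtain a high-probability bound | McDiarmid's inequality for the supremum $G$ | (H) for one function |
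| Control the finite cover | Maximal inequality for an expected supremum | (H) and a union bound |
| Pass to the observed complexity | McDiarmid's inequality for the empirical Rademacher average | Symmetry of two bad samples |

The two uses of McDiarmid's inequality can be merged, but the Rademacher argument still needs concentration for a nonlinear function of the sample. The present proof needs tail bounds only for sums of independent variables.
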